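# Limits of CMW-Net: A Logarithmic Law for Worst-Case Population Risk under Many-Class Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample re-weighting is a common defence against corrupted labels. CMW-Net divides the classes into $K$ task families and learns one loss-to-weight curve per family. We ask how much this design can gain if the families and curves are chosen perfectly. We consider class-conditional noise of rate at most $\varepsilon<1/2$, positive noisy posteriors, and an unrestricted classifier that globally minimizes the population objective induced by the weights. With at least $2K+12\ln(2K)$ classes, the worst-case excess risk of the best scheme is
$$\Theta\big(\varepsilon/\log(2K)\big),$$
uniformly for $\varepsilon$ bounded away from $1/2$. Unweighted training already achieves $O(\varepsilon)$. The lower bound hides an error-correcting code in the noise matrix. The upper bound is an existence result, which compresses the noise matrix by hashing and decodes it with nonconvex weighting networks of unrestricted width. If the induced losses are strictly convex in the predicted probability and there are at least $74/\varepsilon$ classes, even one curve per class leaves a worst-case excess risk of order $\varepsilon$.

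## 1 Introduction

Deep classifiers are often trained on labels gathered from crowds or search engines. The errors in such labels are rarely uniform, since each class tends to be confused with its own set of other classes. Noise of this kind can change the most probable label of an input, and more data will not undo the change.

### 1.1 An Open Issue in Class-Aware Re-weighting

MW-Net [2] learns a single curve mapping the loss of a sample to its weight. Shu, Yuan, Meng and Xu [1] observed that one curve is inadequate when classes are corrupted differently. Their CMW-Net clusters the classes by sample count into $K=3$ task families and learns a curve for each. They expect considerable further gains from richer task features and better optimization [1, Sec. 3.4.1].

The theorems of [1] concern gradient norms and do not say how large these gains could be. To bound them, we let an oracle that knows the clean distribution and the noise choose both the families and the curves.

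### 1.2 An Information Insight for Task Families

Classes in one family are treated identically. A family assignment therefore tells the training procedure at most $\log_2K$ bits about each class. If a class spreads its noise over $d$ targets, it raises the noisy probability of each by up to $\varepsilon/d$, and identifying those targets can take order $d$ bits. This suggests an unavoidable error of order $\varepsilon/\log K$.

Two obstacles stand between this heuristic and a sharp theorem. For the lower bound, the noisy data must not reveal the targets. For the upper bound, a weight sees only one coordinate of the prediction, whereas correcting the noise requires combining many.

### 1.3 The Logarithmic Law and Our Contributions

Let $C$ be the number of classes. Except in item 2, our results concern the population classifier defined in Sec. 3.1.

1) For positive noisy posteriors and $C\ge 2K+12\ln(2K)$, the worst-case excess risk of the best $K$-family scheme lies between $\varepsilon/(432\ln 2K)$ and $44\varepsilon/((1-2\varepsilon)\ln 2K)$.

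2) The lower bound also holds for two forms of iterative training with fixed families. These are full-batch training of a zero-initialized logit table under adaptive curves, and stochastic training of a fully connected network on one-hot inputs under curves fixed in advance.

3) With more classes, and allowing zero noisy posteriors, a lower bound of the same order holds for balanced data and doubly stochastic noise inside small superclasses.

4) For $C\ge74/\varepsilon$, schemes with strictly convex induced losses have worst-case excess risk $\Theta(\varepsilon)$ for every $K\le C$. If such a scheme is fixed before the input distribution is known, its worst case matches unweighted training in the leading constant as $\varepsilon\to0$.

Sec. 2 reviews earlier work, and Sec. 3 states the main theorem. Sec. 4 constructs the hard problems, Sec. 5 treats transfer, and Sec. 6 concludes. Proofs are in the appendices.

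## 2 Related Work

**Sample Weighting for Corrupted Labels.** With two classes, label-dependent costs [3] or importance weights [4] recover the Bayes classifier. With more classes, loss correction [5] and multiclass importance weighting [6] do so using the whole transition matrix and the whole prediction vector. These are the closest positive results. We measure what is lost when a weight sees only the loss and a family index.

**Robust Losses.** Symmetric and asymmetric losses tolerate class-dependent noise when the clean label is determined by the input and remains dominant [7], [8], [9]. Our hard problems have overlapping classes, so these guarantees do not apply. The correspondence between weighting curves and losses that we use is known [10], [11].

**Analyses of Re-weighting.** Zhai et al. [12] show that a broad class of re-weighting methods approximately shares the implicit bias of empirical risk minimization (ERM) in overparameterized models. Zhang et al. [13] analyze meta-reweighting dynamics in binary problems, and Das et al. [14] show that one-step look-ahead can select poor weights. Long and Servedio [15] defeat convex potentials over linear classifiers. The obstruction studied here persists with unlimited data, an unrestricted classifier and exact optimization. We know of no earlier upper or lower bound on excess risk in terms of the number of task families.

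**Borrowed Techniques.** The lower bound uses Gilbert's greedy code [16] and follows the pattern of the index problem in one-way communication [17]. The upper bound uses the one-sided hashing estimate of the count-min sketch [18]. Its geometric scales follow the idea of superincreasing knapsacks [19]. The multiplier comparison in Appendix B.3 is standard in separable concave allocation.

## 3 Limits of Class-Aware Weighting

### 3.1 Sample Re-weighting under Label Noise

Throughout, $C\ge2$, $1\le K\le C$ and $0<\varepsilon<1/2$. A *problem* is a distribution of inputs and clean labels together with a row-stochastic matrix $T$ satisfying $T_{jj}\ge1-\varepsilon$. The clean label $k$ is observed as $j$ with probability $T_{kj}$. The clean and noisy posteriors are $\eta(x)$ and $q(x)=T^\top\eta(x)$.

A problem is *positive* if almost surely every $q_j(x)>0$. This holds, for example, when all entries of $T$ are positive. The excess risk of a possibly randomized classifier $\hat y$ is
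$$\mathbb E\big[\max_j\eta_j(x)-\eta_{\hat y(x)}(x)\big].$$

A *$K$-family scheme* consists of a map $c:[C]\to[K]$ and continuous curves $v_g:[0,\infty)\to(0,1]$ for $g\in[K]$. It is a *CMW-Net scheme* if the curves are the sigmoid outputs of a one-hidden-layer ReLU network of finite width. In both cases $c$ is arbitrary.

The classifier update of [1, Eq. (9)] moves the parameters along
$$-\sum_i v_{c(\tilde y_i)}(\ell_i)\,\nabla\ell_i,\qquad \ell_i=-\ln p_{\tilde y_i}(x_i),\tag{1}$$
where $p(x)$ is the predicted probability vector and $\tilde y_i$ is the observed label. This is gradient descent on the induced loss $-u_{c(\tilde y)}(p_{\tilde y})$, where
$$u_g(t)=-\int_0^{-\ln t}v_g(\ell)\,d\ell,\qquad 0\le t\le 1.$$
An unrestricted population minimizer therefore solves, at each input,
$$\max_{p\ge0,\ \sum_jp_j=1}\ \sum_{j:\,q_j>0}q_j\,u_{c(j)}(p_j).\tag{2}$$
A maximizer exists by upper semicontinuity. Let $\hat Y(q)$ be the set of classes that are a largest coordinate of some maximizer. The *population classifier* predicts uniformly from $\hat Y(q(x))$. The excess risk of a scheme means that of this classifier.

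ERM uses one constant curve, so it has $p=q$. If it predicts $j$ where $i$ is a Bayes class, then
$$(1-\varepsilon)\eta_i\le q_i\le q_j\le\eta_j+\varepsilon(1-\eta_j).$$
Its excess risk is thus at most $\varepsilon/(1-\varepsilon)$ at every input.

### 3.2 Worst-Case Excess Risk with $K$ Task Families

Define
$$\mathcal E(C,K,\varepsilon)=\sup_{\text{positive problems}}\ \ \inf_{K\text{-family schemes}}\ \text{excess risk}.$$
The scheme is chosen after the problem. A lower bound on $\mathcal E$ therefore applies to every task feature, clustering rule and meta-learner.

**Theorem 1.**

*(a) If $C\ge2K+12\ln(2K)$, then*
$$\mathcal E(C,K,\varepsilon)\ge\frac{\varepsilon}{432\ln(2K)}.$$

*(b) Every positive problem has a $K$-family CMW-Net scheme with excess risk at most*
$$\frac{44\,\varepsilon}{(1-2\varepsilon)\ln(2K)}.$$

To guarantee excess risk $\gamma<\varepsilon$ on positive problems with arbitrarily many classes, $\exp(\Theta(\varepsilon/\gamma))$ families are thus necessary and sufficient, when $\varepsilon$ is bounded away from $1/2$ and $\varepsilon/\gamma$ is large. By contrast, $T$ is invertible, so a learner that is given $T$ can recover $\eta$ exactly from $q$.

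### 3.3 Analysis of the Weighting Mechanism

The coordinates in (2) interact only through the constraint $\sum_jp_j=1$. The next lemma shows that this one constraint suffices to compare arbitrary family-level linear scores, apart from one class of least noisy probability.

**Lemma 1.** *Fix $c$, numbers $\alpha_g>0$ and real numbers $w_{gg'}$, and put*
$$s_j(q)=\alpha_{c(j)}q_j+\sum_kw_{c(j)c(k)}q_k.\tag{3}$$
*For all $\kappa\in(0,1/C]$ and $\delta\in(0,1)$ there is a CMW-Net scheme with family map $c$ and the following property. If $q$ is a probability vector whose smallest coordinate is $q_{k^*}\ge\kappa$, then*
$$s_j(q)>\max_{i\ne k^*}s_i(q)-\delta\qquad\text{for all }j\in\hat Y(q).$$

The proof makes (2) behave like a descending-price auction. At each price, one class gives up probability mass, every other class takes a little, and exactly one takes enough to become the prediction. To obtain Theorem 1(b), we hash the classes into order $\log K$ buckets and let the family of a class record approximately how much noise it accounts for in each bucket.

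## 4 Lower Bounds with Synthetic Biased Data

### 4.1 Coded Label Noise

**Data.** Let $n\ge2$, $d=\lceil4.5\ln n\rceil$ and $C\ge n+2d$. There are $2d$ *sink* classes $(i,b)$, with $i\in[d]$ and $b\in\{0,1\}$. The other $R=C-2d$ classes are *sources*, and source $k$ carries a word $z^k\in\{0,1\}^d$. We call $n$ of the sources *active* and give them words at pairwise Hamming distance at least $d/6$. Lemma 2 in Appendix B.1 supplies these words.

Every class keeps its label with probability $1-\varepsilon$. Source $k$ flips to each sink $(i,z^k_i)$ with probability $\varepsilon/d$. A sink flips to each source with probability $\varepsilon/R$.

The input is a uniformly random pair $(k,i)$, with $k$ active and $i\in[d]$. Put
$$\Delta=\frac{\varepsilon}{(1-\varepsilon)d},\qquad Z=3+d\Delta,$$
and let $e_j$ be the unit vector of class $j$. The clean posterior is
$$\eta(k,i)=\frac1Z\Big(e_k+e_{(i,0)}+e_{(i,1)}+\Delta\sum_{i'=1}^de_{(i',\,1-z^k_{i'})}\Big).\tag{4}$$
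The last term makes $(i,1-z^k_i)$ the Bayes class. It also exactly masks the noise from $k$, so the noisy data do not depend on the words.

**Results.** Call a randomized classifier *family-symmetric* if, whenever active sources $k,k'$ share a family, it predicts each sink with the same probability at $(k,i)$ as at $(k',i)$. The probability includes any randomness in training.

**Proposition 1.** *This problem is positive. For every family map with $K\le n$, every family-symmetric classifier has excess risk at least*
$$\Big(1-\frac Kn\Big)\frac{\varepsilon}{36d}.$$
*With the family map fixed and ties broken uniformly, the following classifiers are family-symmetric.*

*(i) The population classifier of any scheme.*

*(ii) A table of logits, initialized at zero and trained by the full-batch population version of (1). The curves may change at every step, depending on clean data and on the whole history.*

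*(iii) A fully connected network on the one-hot codes of $k$ and $i$, trained by (1) with uniformly random mini-batches from an i.i.d. noisy sample. The initial parameters are independent, and identically distributed within each weight matrix and bias vector. The sequences of curves and step sizes are fixed in advance.*

Taking $n=2K$ gives Theorem 1(a), because then $d\le6\ln(2K)$. Taking $n=C-2\lceil4.5\ln C\rceil$ shows that, for large $C$, even $K=\lfloor0.99C\rfloor$ families leave excess risk $\Omega(\varepsilon/\log C)$.

### 4.2 Class-Balanced Label Noise

The sinks above can receive noise from many classes, but the lower bound does not depend on this imbalance.

**Proposition 2.** *Let $d=\lceil18\ln(2K)\rceil$ and $C=8dK^{4d}$. There is a problem with uniform class prior on which every $K$-family scheme has excess risk at least $\varepsilon/(108d)$. Its noise matrix is doubly stochastic and block diagonal, with blocks of size $4d$. This problem is not positive.*

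### 4.3 Convex Weighting Schemes

Call a scheme *convex* if $e^\ell v_g(\ell)$ is strictly increasing for every $g$. Since $u_g'(t)=v_g(-\ln t)/t$, this means that every induced loss is strictly convex in the predicted probability. Examples include ERM, constant class weights, all nondecreasing curves, and the curves $e^{-a\ell}$ with $0<a<1$.

**Theorem 2.** *Let $C\ge74/\varepsilon$. There is a positive problem with three inputs on which every convex scheme, even with $K=C$, has excess risk at least $\varepsilon/162$. On the same problem, some two-family CMW-Net scheme has excess risk zero.*

The logarithmic gain in Theorem 1(b) therefore requires nonconvex schemes.

## 5 Transferability of Convex Weighting Schemes

CMW-Net is also used by transferring learned curves to new data [1, Sec. 6]. We consider a favourable form of transfer, in which the classes and the noise matrix stay the same and only the inputs change.

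**Theorem 3.** *Let $\varepsilon<1/512$ and $C\ge74/\varepsilon$. There are a noise matrix of rate at most $\varepsilon$ and a compact set of clean posteriors, all with positive noisy posteriors, such that every convex scheme has excess risk at least*
$$(1-8\varepsilon^{1/3})\,\varepsilon$$
*at some posterior in the set. A single two-family CMW-Net scheme is Bayes optimal on the whole set.*

ERM never exceeds $\varepsilon/(1-\varepsilon)$, so the leading constant is sharp.

## 6 Conclusion and Discussion

For positive problems with many classes and noise rate bounded away from $1/2$, the best use of $K$ task families reduces the worst-case population excess risk by a factor of order $\log K$. With at least $74/\varepsilon$ classes, convex schemes reduce it by at most a constant factor.

These are worst-case results for overlapping classes. They do not measure the benefit of preventing memorization in finite samples, and so they are compatible with the experiments in [1]. Proposition 1 does not cover curves that adapt to the realized mini-batches of a stochastic run.

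Theorem 1(b) shows that the order of the lower bound is optimal, but it is not a practical method. Its network width depends on the problem, it relies on global optimization, and with our constants it improves on the ERM bound only for very large $K$. We leave open whether positivity can be removed from it, and whether gradient training can attain its rate.

## Appendix A: Technical Details in Section 3

### A.1 Proof of Lemma 1

We first construct step functions in place of the $u_g$, then analyze their near-maximizers, and finally approximate them by a network.

**Step 1: step functions.** Put $w_0=\min w_{gg'}$ and $S=\max w_{gg'}+\max\alpha_g$. Adding a constant to all $w_{gg'}$ shifts all scores equally, so we may assume
$$2(w_0-\delta)\ge S+1.\tag{5}$$
Then $1\le w_0\le s_j(q)\le S$.

A *price* is an element of $\{2w_0-\delta,\ 2w_0,\ 2w_0+\delta,\dots\}$ that is at most $S/\kappa$. By (5), every price exceeds every $w_{gg'}$ by at least $1$. List all pairs of a nonempty family and a price as $(f_n,t_n)$, for $n=1,\dots,N$, with $t_n$ nondecreasing. We call $n$ a *level*.

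Fix $\Lambda>2S/(\delta\kappa)$. Put $\zeta_n=\zeta(6C^2)^n$, with $\zeta>0$ so small that $3C\zeta_N<1/C$. Family $g$ receives the following positions in $[0,1]$, each with a value.

| Name | Position | Value |
|---|---|---|
| floor | $0$ | $-\Lambda^{N+1}$ |
| sell at level $n$ | $1/C-(3C-2)\zeta_n$ | $\Lambda^n(w_{f_ng}-t_n)$ |
| centre | $1/C$ | $0$ |
| buy at level $n$ | $1/C+\zeta_n$ | $\Lambda^nw_{f_ng}$ |
| win at level $n$, only if $g=f_n$ | $1/C+2C\zeta_n$ | $\Lambda^n(w_{gg}+\alpha_g)$ |

If $f_n$ contains only one class, we delete that family's selling position at level $n$.

At level $n$, selling values lie in $[-\Lambda^nS/\kappa,-\Lambda^n]$, while buying and winning values lie in $[\Lambda^n,\Lambda^nS]$. Since $\Lambda>S/\kappa$, the values increase with the position. For $t\ge0$, let $U_g(t)$ be the value at the largest position not exceeding $t$.

**Step 2: near-maximizers.** Fix $q$ and $k^*$ as in the lemma, and write
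$$\mu=q_{k^*}\le\tfrac12,\qquad s^*=\max_{i\ne k^*}s_i(q),\qquad F(p)=\sum_iq_iU_{c(i)}(p_i).$$
Let $F^*$ be the maximum of $F$ on the simplex, and put $\gamma=\frac\kappa2\min\{\delta,\min_g\alpha_g\}$.

*Claim. If $p\ge0$, $\sum_ip_i\le1+\zeta_1/2$ and $F(p)\ge F^*-\gamma$, then $p$ has a unique largest coordinate $j$, and $s_j>s^*-\delta$.*

For $j$ in family $f_n$ and $k\ne j$, let $P(n,j,k)$ be the point at which $j$ wins, $k$ sells and all other classes buy, all at level $n$. It lies in the simplex, and
$$F(P(n,j,k))=\Lambda^n(s_j-t_nq_k).\tag{6}$$

Let $j^*\ne k^*$ attain $s^*$. Since $2w_0\le s^*/\mu\le S/\kappa$, some level $m$ has $f_m=c(j^*)$ and
$$s^*/\mu-2\delta<t_m\le s^*/\mu-\delta.$$
By (6), $F^*\ge\Lambda^m\delta\kappa$. Hence $F(p)\ge\Lambda^m\delta\kappa/2>0$.

Say that class $i$ *occupies* the largest position of its family not exceeding $p_i$. No class occupies the floor, since otherwise $F(p)\le S\Lambda^N-\kappa\Lambda^{N+1}<0$. As $F(p)>0$, some level is occupied. Let $n$ be the highest one. Then $F(p)\le S\Lambda^n$, so the choice of $\Lambda$ forces $n\ge m$. Consequently
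$$t_n\mu>s^*-\delta\ge w_0-\delta>S/2.\tag{7}$$

Let $\sigma$ be the number of classes selling at level $n$. The classes selling at lower levels fall short of $1/C$ by less than $\zeta_n/2$ in total. Therefore
$$\sum_i(p_i-1/C)_+<\zeta_n+\sigma(3C-2)\zeta_n.\tag{8}$$

If $\sigma=0$, then (8) prevents every class from buying or winning at level $n$, so this level is unoccupied. If $\sigma\ge2$, then (7) gives $F(p)\le\Lambda^n(S-2t_n\mu)<0$. Both are impossible, so exactly one class $k$ sells at level $n$. By (8), at most one coordinate of $p$ reaches $1/C+2C\zeta_n$.

Family $f_n$ contains a class $j'\ne k$, because a singleton family cannot sell at its own level. If no class wins at level $n$, monotonicity of the $U_g$ gives
$$F(p)\le F(P(n,j',k))-\Lambda^n\alpha_{f_n}q_{j'}\le F^*-2\gamma,$$
a contradiction. So some class $j$ wins at level $n$, and it is the unique largest coordinate. Finally,
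$$0<F(p)\le F(P(n,j,k))=\Lambda^n(s_j-t_nq_k).$$
Thus $s_j>t_n\mu>s^*-\delta$, which proves the claim.

**Step 3: realization by a network.** Choose $\rho>0$ smaller than every gap between positions, with $C\rho\le\zeta_1/2$. For each position $a>0$ of family $g$, spread the jump of $U_g$ at $a$ uniformly over the interval $[-\ln a,-\ln(a-\rho)]$. This gives a nonnegative, compactly supported step function $\varphi_g$ satisfying
$$U_g(t)\le U_g(0)+\int_{-\ln t}^\infty\varphi_g\le U_g(t+\rho),\qquad0\le t\le1.$$

Take $M>\max_{g,\ell}\varphi_g(\ell)$. Then $\varphi_g/M$ can be approximated in $L^1(0,\infty)$ by the sigmoid of a continuous function with finitely many linear pieces. To do so, use the appropriate logit on each interval, a very negative constant between intervals, short linear junctions, and slope $-1$ on the final ray.

A shared hidden ReLU layer represents all these piecewise linear functions exactly. We thus obtain a CMW-Net scheme with $\int_0^\infty|Mv_g-\varphi_g|\le\gamma/2$ for every $g$. None of these choices depends on $q$.

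The function $\hat u_g(t)=U_g(0)+M\int_{-\ln t}^\infty v_g$ equals $Mu_g(t)$ plus a constant, and
$$U_g(t)-\gamma/2\le\hat u_g(t)\le U_g(t+\rho)+\gamma/2.$$
If $p$ maximizes (2), it also maximizes $\sum_iq_i\hat u_{c(i)}(p_i)$. Hence $F(p+\rho\mathbf1)\ge F^*-\gamma$. The claim applies to $p+\rho\mathbf1$, which has the same largest coordinate as $p$. ∎

### A.2 Proof of Theorem 1(b)

Put $\beta=\varepsilon/(1-2\varepsilon)$. For $K<16$, the ERM bound $\varepsilon/(1-\varepsilon)\le\beta$ suffices. Assume $K\ge16$ and set $B=\lfloor\log_{16}K\rfloor$.

**Hashing the noise.** Let $I_j=\sum_{k\ne j}\eta_kT_{kj}$ be the inflow to class $j$. Then
$$q_j=T_{jj}\eta_j+I_j,\qquad I_j\ge0,\qquad\sum_jI_j\le\varepsilon.$$
Choose $h:[C]\to[B]$ uniformly at random, and define $C\times B$ matrices by
$$A_{kb}=\sum_{j\ne k:\ h(j)=b}T_{kj},\qquad G=T^{-1}A.$$
The total inflow to bucket $b$ is
$$P_b=\sum_{j:\,h(j)=b}I_j=\sum_k\eta_kA_{kb}=\sum_kq_kG_{kb}.$$
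The rows of $I-T$ have $\ell_1$ norm at most $2\varepsilon$, and those of $A$ have norm at most $\varepsilon$. By the Neumann series, the rows of $G$ have norm at most $\beta$.

**Choosing the families.** Round each entry of $G$ toward zero to a multiple of $\beta/B$, obtaining $\hat G$. Each row of $\hat G$ is $\beta/B$ times an integer vector of $\ell_1$ norm at most $B$. The number of such vectors is at most
$$2^B\sum_{z\in\mathbb Z^B}2^{-\|z\|_1}=6^B.$$
Round $T_{jj}$ up to a number $\tau_j\in\{1-i\varepsilon/B:0\le i<B\}$, so that $0\le\tau_j-T_{jj}\le\varepsilon/B$. Let the family of $j$ record $h(j)$, $\tau_j$ and row $j$ of $\hat G$. This uses at most $B^26^B\le16^B\le K$ families.

**Choosing the scores.** Put
$$\hat P_b=\sum_kq_k\big(\hat G_{kb}+\beta/B\big),\qquad s_j=\frac{q_j-\hat P_{h(j)}}{\tau_j}.$$
These scores have the form (3), and $P_b\le\hat P_b\le P_b+2\beta/B$. Moreover,
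$$\eta_j-s_j=\frac{(\tau_j-T_{jj})\eta_j+\hat P_{h(j)}-I_j}{\tau_j}\ge0.\tag{9}$$
For fixed $x$ and $j$ we have $\mathbb E_h[P_{h(j)}-I_j]\le\varepsilon/B$. Hence
$$\mathbb E_h[\eta_j-s_j]\le\frac{2\varepsilon+2\beta}{(1-\varepsilon)B}\le\frac{6\beta}B.\tag{10}$$

**The excluded class.** Let $k^*(x)$ be the first minimizer of $q(x)$, and let $j^\circ(x)$ be the first maximizer of $\eta(x)$ among the other classes. Neither depends on $h$. By (10), we can fix $h$ so that $\mathbb E_x[\eta_{j^\circ}-s_{j^\circ}]\le6\beta/B$.

We have $(1-\varepsilon)\eta_{k^*}\le q_{k^*}\le1/C$ and $\eta_{j^\circ}\ge(1-\eta_{k^*})/(C-1)$. Since $C-1\ge B$,
$$\eta_{k^*}-\eta_{j^\circ}\le\frac{C\eta_{k^*}-1}{C-1}\le\frac{\varepsilon}{(1-\varepsilon)(C-1)}\le\frac\beta B.$$
Thus $\max_j\eta_j-\eta_{j^\circ}\le\beta/B$.

**Conclusion.** Apply Lemma 1. Whenever $\min_kq_k\ge\kappa$, that lemma and (9) give $\eta_{\hat y}\ge s_{\hat y}>s_{j^\circ}-\delta$. The excess risk is therefore at most
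$$\frac{7\beta}B+\delta+\Pr\big[\min_kq_k(x)<\kappa\big].$$
The last two terms can be made arbitrarily small, by positivity. Finally, $\ln(2K)<(4B+5)\ln2\le9B\ln2$ and $63\ln2<44$. ∎

## Appendix B: Technical Details in Section 4

### B.1 Proof of Proposition 1

**Lemma 2.**

*(a) If $D\ge4.5\ln n$, there are $n$ words in $\{0,1\}^D$ such that any two differ in at least one sixth of the positions.*

*(b) Take any $n$ binary words of equal length with this distance property, and split them into at most $M$ groups. Suppose that the law of a guess depends only on the group and the position. At a uniformly random word and position, the guess differs from the true bit with probability at least $(1-M/n)/12$.*

*Proof.* (a) By Hoeffding's inequality, the words at distance less than $D/6$ from a given word form a fraction at most $e^{-2D/9}\le1/n$ of the cube. So $n$ words can be chosen greedily.

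(b) Let $r_k$ be the error probability for word $k$, averaged over positions. Where two words of one group differ, their probabilities of a correct guess sum to at most $1$. Hence $r_k+r_{k'}\ge1/6$. Averaging over pairs shows that every group with at least two words has mean error at least $1/12$. At most $M$ words are alone in their groups. ∎

We now prove the proposition. Applying $T^\top$ to (4) and using $(1-\varepsilon)\Delta=\varepsilon/d$ gives
$$Zq(k,i)=(1-\varepsilon)\big(e_k+e_{(i,0)}+e_{(i,1)}\big)+\frac\varepsilon d\sum_{j\text{ sink}}e_j+\frac{\varepsilon(Z-1)}R\sum_{j\text{ source}}e_j.\tag{11}$$
This vector is positive and does not involve the words.

In (4), the class $(i,1-z^k_i)$ has probability $(1+\Delta)/Z$. Since $\Delta\le1$, every other class has probability at most $1/Z$. Any other prediction therefore costs at least
$$\frac\Delta Z=\frac{\varepsilon}{(3-2\varepsilon)d}\ge\frac\varepsilon{3d}.$$
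At input $(k,i)$, read a prediction $(i,b)$ as the guess $z_i^k=1-b$, and read any other prediction as an abstention, which counts as an error. For a family-symmetric classifier, Lemma 2(b) applies with $M=K$ and gives the stated bound.

It remains to check symmetry. Let $\pi$ exchange two active sources of one family, acting on both inputs and labels. It preserves the family map and fixes all sinks. By (11), it also preserves the joint law of the input and the noisy label.

In case (i), $\pi$ maps the maximizers of (2) at $(k,i)$ onto those at $(\pi k,i)$.

In case (ii), the initial table is invariant under $\pi$. Every full-batch update preserves this invariance, whichever curves it uses.

In case (iii), let $\pi$ also exchange the two corresponding input columns and the two corresponding output units of the network. This operation commutes with (1) and preserves the joint law of the initialization, the sample and the mini-batches. The law of the trained network is therefore invariant under $\pi$. ∎

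### B.2 Proof of Proposition 2

Put $n=2K^{4d}$. Then $d^2\ge4.5\ln n$, so Lemma 2(a) gives $n$ binary $d\times d$ matrices at pairwise distance at least $d^2/6$.

For each matrix, build a separate block as in Sec. 4.1, with $2d$ sinks and $R=2d$ sources. The words of the sources are the rows of the matrix and their complements. Each sink receives $\varepsilon/d$ from exactly $d$ sources, and each source receives $\varepsilon/(2d)$ from each of $2d$ sinks. Hence $T$ is doubly stochastic.

Draw the block, a source in it and a position uniformly, and use (4) inside that block. All sources then have equal prior, with total $1/Z$. Because the words come in complementary pairs, all sinks also have equal prior, with total $(Z-1)/Z$.

Add inputs with deterministic source labels, spread equally over the sources, of total weight $(Z-2)/Z<1/2$. After normalization the class prior is uniform, and the original inputs keep at least two thirds of the mass.

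Group the blocks by the ordered list of the families of their $4d$ classes. There are at most $K^{4d}=n/2$ groups. Exchanging two blocks of one group preserves the family map and, by (11), exchanges their noisy posteriors. The population classifier thus guesses with the same law in both blocks.

The concatenated words of different blocks differ in at least one sixth of their positions. Lemma 2(b) gives an error probability of at least $1/24$ on the original inputs. The excess risk is at least
$$\frac23\cdot\frac1{24}\cdot\frac{\varepsilon}{3d}=\frac{\varepsilon}{108d}.\qquad∎$$

### B.3 Proof of Theorem 2

Fix a convex scheme, and allow $q$ to be any vector with positive entries, since scaling does not change the solution of (2). The maximizer $p$ is unique, and there is a multiplier $\lambda(q)>0$ such that
$$q_ju'_{c(j)}(p_j)\le\lambda(q),\qquad\text{with equality if }p_j>0.\tag{12}$$
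Here $u'_g(0)$ denotes the limit from the right.

**Lemma 3.**

*(a) The function $\lambda$ is homogeneous of degree one, coordinatewise nondecreasing and continuous.*

*(b) Suppose that $(q_1,q_2)=(y,\rho y)$ and $(q'_1,q'_2)=(\rho y,y)$ with $\rho>1$, and that $1/\rho\le\lambda(q')/\lambda(q)\le\rho$. Then $1\notin\hat Y(q)$ or $2\notin\hat Y(q')$.*

*Proof.* (a) Homogeneity is clear. Suppose that $q\le q'$ but $\lambda(q')<\lambda(q)$. By (12) and concavity, $p'_j>p_j$ whenever $p_j>0$. This is impossible, since both vectors sum to one. Monotonicity and homogeneity imply continuity on the positive orthant.

(b) Suppose that $1\in\hat Y(q)$ and $2\in\hat Y(q')$. Then $p_1>0$, and
$$u'_{c(1)}(p_1)=\frac{\lambda(q)}y\ge\frac{\lambda(q')}{\rho y}\ge u'_{c(1)}(p'_1).$$
Strict concavity gives $p_1\le p'_1$. Likewise $p'_2\le p_2$. At least one of these inequalities is strict, because the ratio of the multipliers cannot equal both $\rho$ and $1/\rho$. This contradicts the chain $p_2\le p_1\le p'_1\le p'_2\le p_2$. ∎

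**The noise.** Classes $1$ and $2$ are noise-free. Split the other classes into sets $A_1,A_2$, each of size at least $36/\varepsilon$. This is possible because $C\ge74/\varepsilon$. A class in $A_i$ flips to class $i$ with probability $\varepsilon$ and otherwise keeps its label.

Let $(y_1,y_2;a_1,a_2)$ denote the unnormalized clean posterior with mass $y_i-a_i$ on class $i$ and mass $a_i/(\varepsilon|A_i|)$ on each class of $A_i$. Its noisy posterior has mass $y_i$ on class $i$ and mass $(1-\varepsilon)a_i/(\varepsilon|A_i|)$ on each class of $A_i$. As a function of the quadruple, $\lambda$ is therefore homogeneous, nondecreasing and continuous.

**The inputs.** Use the following three inputs with equal probability.

| Input | Quadruple | Clean masses of classes 1, 2 | Total mass |
|---|---|---|---|
| $x$ | $(9,18;6,16)$ | $3,\ 2$ | $5+22/\varepsilon$ |
| $x'$ | $(18,9;12,2)$ | $6,\ 7$ | $13+14/\varepsilon$ |
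| $x''$ | $(18,9;18,8)$ | $0,\ 1$ | $1+26/\varepsilon$ |

All noisy posteriors are positive. Every other class has clean mass at most $1/2$, and each total is at most $27/\varepsilon$. The Bayes classes are thus $1,2,2$, and any other prediction costs at least $\varepsilon/54$.

Coordinatewise, $x'\le2x$, $x\le2x''$ and $x''\le4x'$. The corresponding multipliers satisfy
$$\lambda'\le2\lambda,\qquad\lambda''\ge\lambda/2,\qquad\lambda''\le4\lambda'.$$
If $\lambda'\ge\lambda/2$, then $\lambda'/\lambda\in[1/2,2]$. Otherwise $\lambda''/\lambda\in[1/2,2]$. By Lemma 3(b) with $\rho=2$, the Bayes class is missing from $\hat Y$ at one of the three inputs. The excess risk is at least $\varepsilon/162$.

**Two nonconvex curves suffice.** Use the families $\{i\}\cup A_i$ for $i=1,2$. Let $Q_i$ be the total noisy probability of family $i$, which equals its total clean probability. For $j$ in family $i$, put
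$$s_j=\frac{q_j-\varepsilon Q_i}{1-\varepsilon}.\tag{13}$$
These scores have the form (3). They satisfy $s_1=\eta_1$, $s_2=\eta_2$, and $s_j\le\eta_j$ for all other $j$.

At all three inputs the smallest coordinate of $q$ lies in $A_1\cup A_2$. Lemma 1, with small $\kappa$ and $\delta<\varepsilon/54$, gives a scheme that predicts the Bayes class at each. ∎

## Appendix C: Technical Details in Section 5

We prove Theorem 3 with the noise matrix and notation of Appendix B.3. Put $\theta=\varepsilon^{1/3}<1/8$, $L=2/\theta$ and $\rho=1+\theta^2/L$. The compact set consists of the normalizations of
$$x=(L,\ L+\theta^2;\ \theta,\ 1),\qquad x_r=(L+\theta^2,\ L;\ r,\ \theta r)\quad(\theta\le r\le1/\theta).$$

At $x_r$, the clean mass of class $2$ exceeds that of class $1$ by $r(1-\theta)-\theta^2\ge r(1-2\theta)$. Both masses are at least $1/\theta$, while every other class has mass at most $1/(36\theta)$. The total mass is at most
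$$\frac5\theta+\frac{r(1+\theta)}\varepsilon\le\frac{r(1+6\theta)}\varepsilon.$$
Every prediction other than $2$ therefore costs at least
$$\varepsilon\,\frac{1-2\theta}{1+6\theta}\ge(1-8\theta)\varepsilon.$$
The same computation, with $r=1$ and the two sides exchanged, applies to every prediction other than $1$ at $x$.

Now fix a convex scheme. Coordinatewise, $x_\theta\le\rho x$ and $x\le\rho x_{1/\theta}$. Hence $\lambda(x_\theta)\le\rho\lambda(x)$ and $\lambda(x_{1/\theta})\ge\lambda(x)/\rho$. By continuity, some $r$ has $\lambda(x_r)/\lambda(x)\in[1/\rho,\rho]$. Lemma 3(b) shows that the Bayes class is missing from $\hat Y$ at $x$ or at $x_r$, which proves the lower bound.

On this compact set the noisy posteriors are bounded away from zero, and their smallest coordinate lies in $A_1\cup A_2$. Lemma 1 with the scores (13) and $\delta<(1-8\theta)\varepsilon$ gives one two-family CMW-Net scheme that is Bayes optimal throughout. ∎
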